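# Radau IIA reduced gradients for hybrid systems with decoupled friction-type switching: a mixed backward error of order $2s-1$ at every control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the accuracy of reduced gradients obtained from the discrete adjoint equations of the $s$-stage Radau IIA scheme. For $s=3$, Pytlak and Suski proved order 3 for ODEs and order 2 in the presence of sliding motion. Order $2s-1$ is known for smooth ODEs, while high order results for hybrid systems rely on nondegenerate switching.

We consider $C^{2s+2}$ systems with any number of switching surfaces, whose discontinuities are of friction type and mutually decoupled. For a procedure with exactly located events and a threshold for leaving a sliding mode, we prove estimates that hold at every piecewise constant control with values in a given compact set. No condition is imposed on its trajectory. The number of steps in each mesh interval is bounded, and the state error is $O(h^{2s-1})$. Under a rank condition on the action of the control at the surfaces, the computed gradient is within $O(h^{2s-1})$ of the exact gradient at a control which is uniformly $O(h^{2s-1})$ close to the given one. Without the rank condition the same holds with a small forcing term in place of the change of control. The constants do not depend on the control, on the number of control intervals, or on step size ratios. Examples show that the orders of the gradient error and of the change of control are sharp.

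## 1. Introduction

Optimal control problems for hybrid systems with sliding modes can be solved by methods which integrate the system, locate its transitions and evaluate gradients by adjoint equations. Pytlak and Suski proposed such a procedure, based on the three-stage Radau IIA scheme. The main result of [13] is that, for ODEs, the discrete adjoint states converge with order 4 and the reduced gradients with order 3. In [14] they obtain order 2 for the gradients when the trajectory has sliding arcs, which they describe by index 2 differential-algebraic equations (DAEs).

More is known for smooth ODEs. The adjoint of a Runge–Kutta scheme is again a Runge–Kutta scheme ([5]). Since differentiation commutes with the discretization, gradients with respect to initial values and parameters have the full order of the scheme ([15], [18]). For discontinuous systems, differentiation of a fixed step simulation can give errors which do not decrease with the step size ([17]). High order for the state is restored by locating events, under nondegeneracy assumptions ([10], [16]). The method of finite elements with switch detection ([12]) gives high order states and convergent sensitivities, also for coupled surfaces. Its analysis assumes finitely many switches and strict complementarity near each of them. Generalized derivatives of nonsmooth flows are studied in [9] and [11], for Lipschitz right-hand sides and without discretization errors.

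An optimization algorithm cannot be expected to respect assumptions on the switching structure. When it creates or removes a sliding arc, it passes through controls whose trajectories graze a surface. The functionals need not be differentiable there, and a minimizer may be such a control. Near these controls the error of the computed gradient can be of size one for arbitrarily small steps (Section 6). The estimate of [13] therefore has no uniform extension in its original form.

We show that it has a uniform extension, with the optimal order $2s-1$, as a mixed forward–backward estimate in the sense of [8]: the computed gradient is almost the exact gradient at almost the given control (Theorem 5.4). The hypotheses concern only the system. The discontinuities must be of friction type and decoupled, and the control must satisfy a rank condition at the surfaces. The exact trajectory may graze, switch infinitely often, switch at a jump of the control, or slide on an intersection of surfaces. We are not aware of an earlier gradient estimate of this order that holds at every control of such a system. Throughout, stage equations are solved exactly and events are located exactly.

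Section 2 describes the systems and Section 3 their adjoint equations. In Section 4 we state the procedure and bound its number of steps. Section 5 contains the error analysis and its consequence for limits of discrete stationary points. Section 6 gives the examples.

## 2. Sliding modes

We consider on $[0,T]$ the system

$$x'=f(x,u)-\sum_{j=1}^r\alpha_j\,e_j(x,u),\qquad \alpha_j\in\operatorname{Sgn}g_j(x),\qquad x(0)=x_0, \tag{2.1}$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Here $\operatorname{Sgn}$ is the sign function with $\operatorname{Sgn}0=[-1,1]$. The case $r=0$ is an ODE. For $r=1$ we obtain the Filippov system of [13], with $f^1=f+e_1$ and $f^2=f-e_1$. Put $\Sigma_j=\{g_j=0\}$ and

$$\nu_j=g_{j,x}f,\qquad \beta_j=g_{j,x}e_j,\qquad \gamma_j^\sigma=\sigma\nu_j-\beta_j\quad(\sigma=\pm1).$$

We fix $s\ge1$, write $p=2s-1$, and use the following hypotheses.

**(H1)** The functions $f,e_j,g_j$ are of class $C^{2s+2}$. The fields $f,e_j$ grow at most linearly in $x$, uniformly for bounded $u$. The set $U$ of control values is compact and convex.

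**(H2)** $\beta_j>0$ on $\Sigma_j\times U$ (friction type), and $g_{j,x}e_i\equiv0$ for $i\ne j$ (decoupling).

**(H3)** For all $x\in\mathbb R^n$, $u\in U$ and all signs $\sigma_j$, the rows $\partial_u\gamma_j^{\sigma_j}(x,u)$, taken over those $j$ for which $g_j(x)=0$, are linearly independent.

For $r=1$, (H2) reads $g_xf^1>g_xf^2$ on the surface, and (H3) reads $g_xf^1_u\neq0$, $g_xf^2_u\ne0$. Masses joined by springs and dampers, each subject to dry friction against the ground, satisfy (H2). They satisfy (H3) if each mass has its own control force. Hypotheses (H1) and (H2) are assumed throughout, and (H3) only where stated.

By Gronwall's inequality there is a closed ball $B_0$ containing all curves from $x_0$ which satisfy $|x'-f|\le1+2\sum|e_j|$ with a control within distance 1 of $U$. Let $B$ be the concentric closed ball with radius larger by one, and let $U_\kappa$ be the closed $\kappa$-neighborhood of $U$. By compactness we can fix $\kappa\in(0,1)$ such that, on $B\times U_\kappa$, we have $\beta_j\ge\kappa$ whenever $|g_j|\le\kappa$. Under (H3) we also require that the rows $\partial_u\gamma_j^{\sigma_j}$ with $|g_j|\le\kappa$ form a matrix with a right inverse of norm at most $1/\kappa$. The letters $c,C$ denote positive constants which depend only on $s$ and on the data of the continuous problem, and never on a control or a mesh.

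By (H2), solutions of (2.1) satisfy

$$g_j(x)'=\nu_j-\beta_j\alpha_j. \tag{2.2}$$

Thus $\gamma_j^\sigma$ is the speed at which the state moves away from $\Sigma_j$ on the side $\sigma$. Near $\Sigma_j$ we have $\gamma_j^++\gamma_j^-=-2\beta_j<0$, and two facts follow from (2.2):

- While $\gamma_j^\pm\le0$, the function $|g_j(x)|$ does not increase. In particular, a state on $\Sigma_j$ stays there.
- While $\gamma_j^\sigma>0$, the function $\sigma g_j(x)$ increases at a rate of at least $\gamma_j^\sigma$.

A *mode* is a vector $q\in\{-1,0,1\}^r$, and $\mathcal Z(q)=\{j:q_j=0\}$ is its set of sliding indices. Its vector field is

$$F^q=f-\sum_{j\notin\mathcal Z(q)}q_je_j-\sum_{j\in\mathcal Z(q)}\frac{\nu_j}{\beta_j}e_j,$$

so that

$$g_{j,x}F^q=0\quad(j\in\mathcal Z(q)),\qquad q_j\,g_{j,x}F^q=\gamma_j^{q_j}\quad(j\notin\mathcal Z(q)). \tag{2.3}$$

We need a comparison inequality for scalar equations of the form (2.2). Let $\chi'=\nu-\beta\alpha$ and $\tilde\chi'=\tilde\nu-\tilde\beta\tilde\alpha$, with $\alpha\in\operatorname{Sgn}\chi$ and $\tilde\alpha\in\operatorname{Sgn}\tilde\chi$. Then almost everywhere

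$$|\chi-\tilde\chi|'+\beta|\alpha-\tilde\alpha|\le|\nu-\tilde\nu|+|\beta-\tilde\beta|. \tag{2.4}$$

Indeed, where $\chi\ne\tilde\chi$, monotonicity of $\operatorname{Sgn}$ gives $\operatorname{sign}(\chi-\tilde\chi)(\alpha-\tilde\alpha)=|\alpha-\tilde\alpha|$. Almost everywhere on $\{\chi=\tilde\chi\}$, the derivatives of $\chi-\tilde\chi$ and of its modulus vanish, so $\beta(\alpha-\tilde\alpha)=\nu-\tilde\nu-(\beta-\tilde\beta)\tilde\alpha$.

**Lemma 2.1.** *For every measurable $u$ with values in $U_\kappa$, system (2.1) has a unique solution $x^u$. If $\tilde x$ solves (2.1) with another such control $\tilde u$ and with a term $\rho(t)$, $|\rho|\le1$, added to the right-hand side, then*

$$\|x^u-\tilde x\|_\infty\le C\big(\|u-\tilde u\|_{L^1}+\|\rho\|_{L^1}\big).$$

*Proof.* The right-hand side has nonempty compact convex values and linear growth, and it is measurable in $t$ and upper semicontinuous in $x$. Hence a solution exists ([4], §7).

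Denote differences by $\Delta$ and put $D=|\Delta x|+|\Delta u|+|\rho|$. By (2.4), $|\Delta g_j|'+\beta_j|\Delta\alpha_j|\le CD$. If $|g_j(x^u)|\le\kappa$, then $\beta_j\ge\kappa$. Otherwise $|\Delta\alpha_j|\le2|\Delta g_j|/\kappa\le CD$. In both cases $|\Delta g_j|'+\kappa|\Delta\alpha_j|\le CD$. Also $|\Delta x|'\le CD+C_1\sum_j|\Delta\alpha_j|$. The function $|\Delta x|+(C_1/\kappa)\sum_j|\Delta g_j|$ therefore has derivative at most $CD$. Gronwall's inequality gives the estimate and uniqueness. ∎

## 3. Optimal control problem and adjoint equations

The admissible set $\mathcal U$ consists of the controls with values in $U$ which are constant on each of $N$ given intervals. As in [13], the cost and the terminal constraints are functionals of the form

$$J(u)=\phi(x^u(T)),\qquad\phi\in C^2.$$

It suffices to consider one of them. By Lemma 2.1, $J$ is defined and Lipschitz on an $L^\infty$-neighborhood of $\mathcal U$. We now describe controls at which it is differentiable.

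Let $v$ be piecewise continuous, with finitely many jumps and with values in $U_{\kappa/2}$. We call $v$ *regular* if, for each $j$, the interval $[0,T]$ splits into finitely many arcs $[\tau,\tau']$ such that $\operatorname{sign}g_j(x^v)$ has a constant value $\sigma$ on $(\tau,\tau')$ and the following hold along $(x^v,v)$.

- **(R1)** If $\sigma=0$, then $\gamma_j^\pm<0$ on $[\tau,\tau']$.
- **(R2)** If $\sigma\ne0$ and $g_j(x^v(\tau))=0$, then $\gamma_j^\sigma>0$ at $\tau$.
- **(R3)** If $\sigma\neq0$ and $g_j(x^v(\tau'))=0$, then $\tau'<T$, $v$ is continuous at $\tau'$, and $\gamma_j^\sigma<0$ at $\tau'$.

At jumps of $v$, the inequalities refer to all one-sided limits taken within the arc. The event in (R3) is called an *arrival* at $\Sigma_j$. It is followed by sliding or by crossing, and we put

$$\omega_j=\frac1{\beta_j}\quad\text{(sliding)},\qquad\omega_j=\frac2{\beta_j+|\nu_j|}\quad\text{(crossing)}. \tag{3.1}$$

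The next lemma is the classical jump formula for sensitivities (see [4]) in the form we need.

**Lemma 3.1.** *At a regular control $v$, the map $u\mapsto x^u(T)$ is Fréchet differentiable on $L^\infty$. Its derivative in the direction $d$ is $\xi(T)$, where $\xi(0)=0$ and, with $q(t)=\operatorname{sign}g(x^v(t))$,*

$$\xi'=F^q_x\xi+F^q_ud,\qquad\xi^+=S\xi^-\ \text{ at arrival times},\qquad S=I-\sum_j\omega_je_jg_{j,x}. \tag{3.2}$$

*The sum is over the surfaces at which the trajectory arrives at that time.*

*Proof.* Let $\varepsilon=\|d\|_\infty$ and $\tilde x=x^{v+d}$. By Lemma 2.1, $\tilde x-x^v=O(\varepsilon)$, so the coefficients in (2.2) change by $O(\varepsilon)$. We go through the arcs of a fixed $j$, using the two facts stated after (2.2).

By (R1), once $\tilde x$ is on $\Sigma_j$ in a sliding arc, it stays there to the end of the arc. By (R2), it leaves $\Sigma_j$ after sliding, or at $t=0$, at the same time as $x^v$. Away from the zeros of $g_j(x^v)$ the two signs agree. Near an arrival time $\tau'$ the relevant strict inequalities hold on a two-sided neighborhood, since $v$ is continuous there. Hence $\tilde x$ makes the same single transition, at a time $\tau'+\Delta_j$ with $\Delta_j=O(\varepsilon)$.

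Outside windows of length $O(\varepsilon)$ around the arrival times, both trajectories follow the same field $F^q$, so the expansion $\tilde x-x^v=\xi+o(\varepsilon)$ propagates. Within a window, (2.2) gives

$$\Delta_j=-\frac{g_{j,x}\xi^-}{\nu_j-\sigma\beta_j}+o(\varepsilon),$$

whatever happens on the other surfaces. The two multipliers $\alpha_j$ differ by $O(\varepsilon)$, except between $\tau'$ and $\tau'+\Delta_j$. Each arrival therefore adds $e_j(\alpha_j^+-\sigma)\Delta_j+o(\varepsilon)$ to $\tilde x-x^v$, where $\alpha_j^+$ is the multiplier after the arrival.

For sliding, $\alpha_j^+=\nu_j/\beta_j$. For crossing, $\alpha_j^+=-\sigma$ and $\nu_j-\sigma\beta_j=-\sigma(|\nu_j|+\beta_j)$. In both cases the added term is $-\omega_je_jg_{j,x}\xi^-+o(\varepsilon)$. All remainders are uniform in $d/\varepsilon$. ∎

The adjoint state $\lambda^v$ is defined by

$$\lambda'=-(F^q_x)^\top\lambda,\qquad\lambda^-=S^\top\lambda^+,\qquad\lambda(T)=\phi_x(x^v(T))^\top. \tag{3.3}$$

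Then $J'(v)d=\int_0^T\nabla J(v)\cdot d\,dt$, where $\nabla J(v)=(F_u^q)^\top\lambda^v$.

The jump in (3.3) is normal to the surface and keeps the Hamiltonian continuous, as in [13]. In the sliding case the arrival speed has cancelled from (3.1). The formula therefore remains meaningful for a tangential arrival.

## 4. Numerical calculation of reduced gradients

Let $a_{il},b_i,c_i$ be the coefficients of the $s$-stage Radau IIA scheme. For a mode $q$ put $G=(g_j)_{j\in\mathcal Z(q)}$. Following [13], we integrate the DAEs $x'=F^q+G_x^\top z$, $0=G(x)$, which are ODEs if $\mathcal Z(q)$ is empty. A step of length $\theta$ is

$$X_i=x+\theta\sum_{l=1}^sa_{il}\big(F^q(X_l,u)+G_x(X_l)^\top z_l\big),\qquad G(X_i)=0,\qquad\Phi^q(\theta,x,u)=X_s. \tag{4.1}$$

By (2.3) the exact solution has $z=0$, so it is the flow $\Psi^q(\theta,x,u)$ of $F^q$.

We use the following known result ([6], Theorem 5.9; [7], Section VII.4). For a smooth ODE, or a smooth Hessenberg index 2 system with consistent initial values, the local error of Radau IIA in the differential variable is $O(\theta^{2s})$.

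**Lemma 4.1.** *There is $\theta_0>0$ such that (4.1) has a locally unique solution for $x\in B_0$ with $G(x)=0$, $u\in U$ and $0<\theta\le\theta_0$. The map $\Phi^q$ is $C^{p+2}$ up to $\theta=0$. For $R=\Phi^q-\Psi^q$ and $G_x(x)\xi=0$,*

$$|R|\le C\theta^{p+1},\qquad|R_x\xi+R_ud|\le C\theta^{p+1}(|\xi|+|d|),\qquad|\Phi^q_\theta-F^q(\Phi^q,u)|\le C\theta^p. \tag{4.2}$$

*Proof.* Take $X_i$ and $\theta z_i$ as unknowns. The equations are then $C^{p+2}$, and at $\theta=0$ they have the solution $X_i=x$, $\theta z_i=0$. The Schur complement of their Jacobian at this point is $(a_{il})\otimes G_xG_x^\top$. It is invertible because $(a_{il})$ is invertible and (H2) gives $G_x$ full row rank. The implicit function theorem and compactness give the first two assertions.

By the quoted result, $\partial_\theta^lR(0,x,u)=0$ for $l\le p$ whenever $G(x)=0$. These identities involve only Taylor coefficients of the data, so they hold under (H1). Taylor's formula shows that, on the manifold $G=0$, $R$ is $\theta^{p+1}$ times a $C^1$ function. This gives (4.2). ∎

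Let $u\in\mathcal U$. Choose a *base mesh* which contains the control nodes and has steps at most $h$, and put $\delta=h^p$. From now on $h\le h_0$, where $h_0$ is small and depends only on $s$ and the data.

**Forward sweep.** Start at $t_0=0$. Given $t_k<T$ and $x_k$, put $u_k=u(t_k^+)$ and proceed as follows.

1. If $g_j(x_k)\ne0$, set $q_j(k)=\operatorname{sign}g_j(x_k)$. If $g_j(x_k)=0$, set $q_j(k)=\sigma$ when $\gamma_j^\sigma(x_k,u_k)\ge\delta$ for some sign $\sigma$, and set $q_j(k)=0$ otherwise.
2. Put $x^h(t)=\Phi^{q(k)}(t-t_k,x_k,u_k)$. Let $t_{k+1}$ be the first $t>t_k$ at which one of the following occurs:
   - $t$ is a node of the base mesh;
   - $g_j(x^h(t))=0$ for some $j$ with $q_j(k)\ne0$ (a *contact*);
   - $\max_\sigma\gamma_j^\sigma(x^h(t),u_k)=\delta$ for some $j$ with $q_j(k)=0$ (an *exit*).
3. Put $x_{k+1}=x^h(t_{k+1})$ and $\theta_k=t_{k+1}-t_k$.

Each step has positive length. Indeed, if $g_j(x_k)=0$ and $q_j(k)=\sigma\ne0$, then (2.3) and (4.2) give

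$$\sigma\,g_j(x^h)'(t_k^+)=\gamma_j^\sigma(x_k,u_k)\ge\delta, \tag{4.3}$$

while every sliding index starts strictly below the threshold. Moreover, $\operatorname{sign}g_j(x^h)=q_j(k)$ on $(t_k,t_{k+1})$.

For a sliding index, $|\nu_j/\beta_j|\le1+\delta/\kappa$ along the step. Truncating this multiplier to $[-1,1]$ and using (4.2), we see that

$$x^h\text{ solves (2.1) with an additional term }\rho,\qquad|\rho|\le Ch^p. \tag{4.4}$$

In particular, $x^h$ stays in $B_0$.

**Backward sweep.** Let $t_K=T$; Lemma 4.2 shows that this time is reached. Put $q(-1)=\operatorname{sign}g(x_0)$ and, for $k<K$,

$$\mathcal A_k=\{j:\ q_j(k-1)\ne0,\ q_j(k)\ne q_j(k-1)\},\qquad S_k=I-\sum_{j\in\mathcal A_k}\omega_je_jg_{j,x}.$$

Here $\omega_j$ is given by the sliding formula in (3.1) if $q_j(k)=0$, and by the crossing formula otherwise. With the derivatives of $\Phi^{q(k)}$ taken at $(\theta_k,x_k,u_k)$, define

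$$\lambda_K=\phi_x(x_K)^\top,\qquad\lambda_k=S_k(x_k,u_k)^\top\Phi_x^\top\lambda_{k+1},\qquad\Gamma_k=\Phi_u^\top\lambda_{k+1}. \tag{4.5}$$

The *discrete reduced gradient* with respect to the value of $u$ on a control interval is the sum of the $\Gamma_k$ over the steps in that interval.

The products with $\Phi_x^\top$ and $\Phi_u^\top$ are exactly what the discrete adjoint equations of [13] and [14] compute. In particular, for $r=0$ formula (4.5) is the procedure analyzed in [13]. At transitions we have made two choices of our own. The first is the threshold $\delta$. The second is to evaluate the continuous jump formula at the computed point, without differentiating the discrete event time. When events occur, the result is thus in general not the exact derivative of $\phi(x_K)$.

An order in $h$ is useful only if the events do not generate too many steps. We begin with this point.

**Lemma 4.2.** *The forward sweep makes at most $C$ steps in each interval of the base mesh, and $\|x^h-x^u\|_\infty\le Ch^p$.*

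*Proof.* Consider any finite number of initial steps in one base interval. They cover an interval $I$ with left end $\tau$, on which $u$ is constant. Call a function on $I$ *simple* if it is piecewise polynomial, with degrees and number of pieces bounded in terms of $s,n,r$. We claim that for $l=0,\dots,p$ there is a simple $P_l$ with

$$|x^h-P_l|\le Ch^{l+1}\quad\text{on }I. \tag{4.6}$$

If (4.6) holds for some $l\le p$ and $\psi$ has bounded derivatives up to order $p+1$ near $x^h(\tau)$, then $\psi(x^h)$ is also within $Ch^{l+1}$ of a simple function. To see this, compose $P_l$ with the Taylor polynomial of degree $p$ of $\psi$ at $x^h(\tau)$.

For $l=0$ take $P_0=x^h(\tau)$. Suppose that (4.6) holds with $l<p$. Let $\hat f,\hat e_j,\hat\nu_j,\hat\beta_j$ be the resulting simple approximations along $x^h$, and let $\alpha_j$ be the multipliers in (4.4). If $g_j(x^h)$ has no zero in $I$, then $\alpha_j$ is constant and we put $\hat\alpha_j=\alpha_j$. Otherwise $\beta_j\ge\kappa$ and $\hat\beta_j\ge\kappa/2$ on $I$, and we solve

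$$\chi'=\hat\nu_j-\hat\beta_j\hat\alpha_j,\qquad\hat\alpha_j\in\operatorname{Sgn}\chi,\qquad\chi(\tau)=g_j(x^h(\tau)).$$

Integrating (2.4) gives

$$\int_I|\alpha_j-\hat\alpha_j|\,dt\le Ch(h^{l+1}+h^p)\le Ch^{l+2}. \tag{4.7}$$

Split $I$ at the breakpoints and at the isolated zeros of the two simple functions $\pm\hat\nu_j-\hat\beta_j$. On each resulting interval there are two possibilities. Either one of these functions is positive, and $\chi$ is strictly monotone, or both are nonpositive, and $|\chi|$ does not increase. Hence $I$ splits into a bounded number of intervals on each of which $\hat\alpha_j$ equals $1$, $-1$ or $\hat\nu_j/\hat\beta_j$.

On intervals of the last kind, replace $\hat\alpha_j$ by the simple approximation of $(\nu_j/\beta_j)(x^h,u)$. This makes $\hat\alpha_j$ simple and preserves (4.7). Then

$$P_{l+1}(t)=x^h(\tau)+\int_\tau^t\Big(\hat f-\sum_j\hat\alpha_j\hat e_j\Big)$$

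satisfies (4.6) with $l+1$ in place of $l$. The claim follows.

Consequently, each $\gamma_j^\sigma(x^h,u)$ is within $Ch^{p+1}\le\delta/8$ of a simple function. There are therefore at most $C$ nonoverlapping subintervals of $I$ on which it passes from a value $\ge\delta$ to a value $\le\delta/2$.

Let $\tau_1<\tau_2$ be consecutive contacts with $\Sigma_j$, and let $\tau_*\in[\tau_1,\tau_2)$ be the last grid time before $\tau_2$ with $g_j(x^h)=0$. At $\tau_*$ a mode $q_j=\sigma\ne0$ is chosen, so $\gamma_j^\sigma\ge\delta$ there. This mode is kept until $\tau_2$, where the left derivative of $\sigma g_j(x^h)$ is nonpositive. By (4.2), $\gamma_j^\sigma\le C_0\theta^p$ at $\tau_2$, where $\theta$ is the length of the step ending there.

Fix $\varepsilon>0$ with $C_0\varepsilon^p\le1/2$. Either $\theta\ge\varepsilon h$, which happens at most $1/\varepsilon$ times in $I$, or $\gamma_j^\sigma\le\delta/2$ at $\tau_2$. The number of contacts is thus bounded. Between two exits from $\Sigma_j$ there is a contact with $\Sigma_j$, so the number of steps is bounded too.

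The bound does not depend on $I$, so the sweep reaches the end of the base interval. The error estimate follows from (4.4) and Lemma 2.1. ∎

## 5. Accuracy of the reduced gradients

The mode sequences of $x^h$ and $x^u$ may differ, so we do not compare their adjoint equations. We first construct a nearby control whose exact trajectory has the computed modes at the computed times. Next we compare the adjoint equations along that trajectory with (4.5). Finally we make the control regular. Lemmas 5.1–5.3 assume (H3).

We use the following feedback. Let $x\in B_0$, $u\in U_{\kappa/2}$, $\mathcal P\subset\{j:|g_j(x)|\le\kappa\}$, and choose signs $\sigma_j$ for $j\in\mathcal P$. For $|y-x|+|\mu|\le c$ there is a $C^1$ function $V=V(x,u;y,\mu)$ such that

$$\gamma_j^{\sigma_j}(y,V)=\gamma_j^{\sigma_j}(x,u)+\mu_j\quad(j\in\mathcal P),\qquad|V-u|\le C(|y-x|+|\mu|). \tag{5.1}$$

To obtain it, seek $V-u$ in the range of the Moore–Penrose inverse of the matrix with rows $\partial_u\gamma_j^{\sigma_j}(x,u)$, and apply the implicit function theorem. The constants are uniform by the choice of $\kappa$. For empty $\mathcal P$ we put $V=u$.

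**Lemma 5.1.** *There is a control $\bar v$, with a continuous extension to each closed step, whose trajectory $y=x^{\bar v}$ satisfies*

$$\|\bar v-u\|_\infty+\|y-x^h\|_\infty\le Ch^p,\qquad\operatorname{sign}g_j(y(t))=\operatorname{sign}g_j(x^h(t))\quad\text{for all }j,t.$$

*Conditions (R1) and (R2) hold for $\bar v$, with the steps as arcs.*

*Proof.* Let $L>0$ be a uniform bound for all $|g_j(x^h)'|$, and put $\ell=\min\{T,\kappa/(24L)\}$. For $h\le\ell$ we can group the steps into consecutive blocks with lengths in $[\ell,3\ell]$. On a block, each $g_j(x^h)$ varies by at most $\kappa/8$.

We define $y$ and $\bar v$ step by step, by

$$y'=F^{q(k)}(y,\bar v),\qquad\bar v=V(x^h,u;y,\mu),\qquad y(0)=x_0.$$

Write $o_j=g_j(y)-g_j(x^h)$. On a block $[\tau,\tau']$ take $\mathcal P=\{j:|g_j(x^h(\tau))|\le\kappa/2\}$. For step $k$ of this block and $j\in\mathcal P$, choose $\sigma_j$ and $\mu_j$ as follows.

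- If $q_j(k)\ne0$, take $\sigma_j=q_j(k)$ and
$$\mu_j=\sigma_j\Big(g_j(x^h)'-\frac{o_j(\tau)}{\tau'-\tau}\Big)-\gamma_j^{\sigma_j}(x^h,u).$$
- If $q_j(k)=0$, take a sign with $\sigma_j\nu_j(x_k,u_k)\ge0$, and $\mu_j=-2\delta$.

Let $M(t)=\max_{[0,t]}|y-x^h|$. By (4.2) and (5.1), $|\mu|+|\bar v-u|\le C(h^p+M(t))$. Hence $M(t)\le C\int_0^t(h^p+M)$, and so $M\le Ch^p$. For small $h$ the arguments of $V$ thus remain in its domain, the construction continues to $T$, and the stated bound holds.

By (2.3) and (5.1), for $j\in\mathcal P$ we have $o_j'=-o_j(\tau)/(\tau'-\tau)$ when $q_j(k)\neq0$, and $o_j'=0$ when $q_j(k)=0$. We prove two statements by induction over the blocks:

(i) $o_j\equiv0$ on a block on which $|g_j(x^h)|\le\kappa/4$ somewhere;

(ii) $o_j(\tau')=0$ for every $j\in\mathcal P$.

In case (i), $j$ belongs to $\mathcal P$ for this block and for the preceding one, if there is one. Hence $o_j(\tau)=0$, and $o_j$ remains zero. Any other $j\in\mathcal P$ does not slide in the block, so $o_j$ goes linearly to zero. This proves (i) and (ii).

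The signs of $g_j(y)$ and $g_j(x^h)$ agree by (i) where $|g_j(x^h)|\le\kappa/4$, and by $M\le Ch^p$ elsewhere. For a sliding index, $\gamma_j^{\sigma_j}(y,\bar v)\le\delta-2\delta<0$ and $\gamma_j^{-\sigma_j}(y,\bar v)\le-\kappa+Ch<0$. This is (R1), and it gives $|\nu_j/\beta_j|<1$. Therefore $y$ solves (2.1) with the control $\bar v$. Finally, (R2) follows from (i) and (4.3). ∎

The control $\bar v$ need not satisfy (R3). We can nevertheless solve (3.3) along $(y,\bar v)$ in the modes $q(k)$, with the jumps

$$\bar\lambda(t_k^-)=S_k\big(y(t_k),\bar v(t_k^+)\big)^\top\bar\lambda(t_k^+),\qquad k<K.$$

We denote the solution by $\bar\lambda$ and set $\bar\lambda(t_K^-)=\bar\lambda(T)$.

During sliding, only the tangential part of the adjoint state acts on admissible variations. Let $\Pi_k$ be the orthogonal projection onto

$$\mathcal T_k=\{\xi:\ g_{j,x}(x_k)\xi=0\ \text{ for }j\in\mathcal Z(q(k-1))\}.$$

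It is the identity when there is no sliding index.

The number of jumps may be comparable with $K$, and each jump matrix carries an error $O(h^p)$. To avoid a loss of order we use a norm in which all jumps are nonexpansive, a device known from the Skorokhod problem ([3]). The decrease of this norm bounds the sum of the jumps.

**Lemma 5.2.** *For all $k$,*

$$|\Pi_k(\lambda_k-\bar\lambda(t_k^-))|\le Ch^p,\qquad\Big|\Gamma_k-\int_{t_k}^{t_{k+1}}F_u^{q(k)}(y,\bar v)^\top\bar\lambda\,dt\Big|\le C\theta_kh^p.$$

*Proof.* Fix $k_0$, a vector $\xi_{k_0}\in\mathcal T_{k_0}$, and a function $d$ equal to a constant $d_k$ on each step. Put $\mathcal N=|\xi_{k_0}|+\|d\|_{L^1}$. For $k\ge k_0$ let

$$\xi_k^+=S_k(x_k,u_k)\xi_k,\qquad\xi_{k+1}=\Phi_x\xi_k^++\Phi_ud_k.$$

Let $\xi(t)$ solve (3.2) along $(y,\bar v)$, with the jump matrices used for $\bar\lambda$ and with $\xi(t_{k_0}^-)=\xi_{k_0}$. We append the normal components as separate variables:

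$$W_k=\big(\xi_k,\ g_x(x_k)\xi_k\big),\qquad W(t)=\big(\xi(t),\ g_x(y(t))\xi(t)\big).$$

*Jumps.* By (H2), both jumps act on $W=(\xi,\zeta)\in\mathbb R^{n+r}$ as

$$\xi\mapsto\xi-\sum_{j\in\mathcal A_k}\omega_je_j\zeta_j,\qquad\zeta_j\mapsto(1-\omega_j\beta_j)\zeta_j\quad(j\in\mathcal A_k),$$

and leave the other $\zeta_j$ unchanged. Denote these linear maps by $\mathbf S_k^h$ and $\mathbf S_k$.

At a crossing $|\nu_j|>\beta_j$, by step 1 of the forward sweep and by (R2), respectively. Hence in all cases $c_1\le\omega_j\beta_j\le1$ and $|\omega_je_j|\le C_2$, with uniform positive constants $c_1,C_2$. Use the norm

$$\|W\|=|\xi|+\frac{1+C_2}{c_1}\sum_j|\zeta_j|.$$

For every $W\in\mathbb R^{n+r}$ and for $\mathbf S=\mathbf S_k$ or $\mathbf S_k^h$ we then have

$$\|\mathbf SW\|\le\|W\|-\sum_{j\in\mathcal A_k}|\zeta_j|,\qquad\|(\mathbf S_k^h-\mathbf S_k)W\|\le Ch^p\sum_{j\in\mathcal A_k}|\zeta_j|. \tag{5.2}$$

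The second inequality uses Lemma 5.1.

When sliding begins, $\omega_j\beta_j=1$, so the jump annihilates $\zeta_j$. Also $G(\Phi^q)\equiv0$. By induction, $\xi_k\in\mathcal T_k$ and $g_{j,x}(x_k)\xi_k^+=0$ for $j\in\mathcal Z(q(k))$. Thus (4.2) applies to $\xi_k^+$.

*Steps.* Within a step, $W'=\mathbf F_x\xi+\mathbf F_ud$ with $\mathbf F=(F^q,g_xF^q)$. The increment of $W$ over the step is therefore $L_k(\xi(t_k^+),d_k)$, where $L_k$ is linear and $\|L_k\|\le C\theta_k$.

Let $L_k^0$ be the same operator formed along $\Psi^q(\cdot,x_k,u_k)$ with the control $u_k$. This curve and this control are within $Ch^p$ of $y$ and $\bar v$, so $\|L_k-L_k^0\|\le C\theta_kh^p$. The operator $L_k^0$ is the derivative of $(\Psi^q-x,\ g(\Psi^q)-g(x))$ with respect to $(x,u)$. The discrete increment is given by the same derivative with $\Phi^q$ in place of $\Psi^q$, which we call $L_k^h$. By (4.2),

$$\|(L_k^h-L_k)(\xi_k^+,d_k)\|\le C\theta_kh^p(|\xi_k^+|+|d_k|). \tag{5.3}$$

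*Summation.* Put $Z_k=\sum_{j\in\mathcal A_k}|\zeta_j(t_k^-)|$. By (5.2),

$$\|W(t_{k+1}^-)\|+Z_k\le(1+C\theta_k)\|W(t_k^-)\|+C\theta_k|d_k|.$$

The discrete Gronwall inequality and summation over $k$ give

$$\sup_t\|W(t)\|+\sum_kZ_k\le C\mathcal N. \tag{5.4}$$

Let $E_k=W_k-W(t_k^-)$. Then $\|E_{k_0}\|\le Ch^p\mathcal N$, and (5.2)–(5.4) yield

$$\|E_{k+1}\|\le(1+C\theta_k)\big(\|E_k\|+Ch^pZ_k\big)+C\theta_kh^p(\mathcal N+|d_k|).$$

Using (5.4) once more, we obtain $\|E_K\|\le Ch^p\mathcal N$. Hence

$$|\phi_x(x_K)\xi_K-\phi_x(y(T))\xi(T)|\le Ch^p\mathcal N.$$

By duality, the two terms on the left equal

$$\lambda_{k_0}\cdot\xi_{k_0}+\sum_{k\ge k_0}\Gamma_k\cdot d_k\qquad\text{and}\qquad\bar\lambda(t_{k_0}^-)\cdot\xi_{k_0}+\int_{t_{k_0}}^T(F_u^q)^\top\bar\lambda\cdot d\,dt.$$

Taking $d=0$ gives the first assertion. Taking $\xi_{k_0}=0$ and $d$ supported on one step gives the second. ∎

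It remains to show that $\bar\lambda$ is a limit of true adjoint states. A formal derivative of a nonsmooth flow need not have this property (see [11]). We approach $\bar v$ through points of differentiability, a strategy used for elliptic equations in [1]. Here it is realized by delaying every arrival slightly.

**Lemma 5.3.** *For fixed $h$ and $u$ there are regular controls $v_\eta$, defined for small $\eta>0$, with no arrival at any $t_k$, such that as $\eta\to0$*

$$\|v_\eta-\bar v\|_\infty\to0,\qquad\lambda^{v_\eta}(t_k)\to\bar\lambda(t_k^-),\qquad\nabla J(v_\eta)\to F_u^q(y,\bar v)^\top\bar\lambda\ \text{ in }L^1.$$

*Proof.* We construct $v_\eta$ and its trajectory $y_\eta$ step by step. The induction hypothesis is that $v_\eta\to\bar v$ and $y_\eta\to y$ uniformly on $[0,t_k]$, and that for small $\eta$

$$\operatorname{sign}g_j(y_\eta(t_k))=q_j(k-1)\quad\text{for all }j. \tag{5.5}$$

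It holds for $k=0$.

On the first third of step $k$ put $v_\eta=\bar v$. By Lemma 2.1, $y_\eta\to y$ there. If $g_j(y(t_k))\ne0$, the sign of $g_j(y_\eta)$ stays equal to $q_j(k)$. If $g_j(y(t_k))=0$, there are three cases.

- $q_j(k-1)=0$. Then $y_\eta$ starts on $\Sigma_j$. It stays there by (R1) if $q_j(k)=0$, and otherwise leaves at once to the side $q_j(k)$ by (R2).
- $q_j(k-1)=q_j(k)\ne0$. Then $y_\eta$ starts on that side and moves away from $\Sigma_j$, by (R2).
- $j\in\mathcal A_k$. Then $y_\eta$ starts on the side $\sigma=q_j(k-1)$, at distance $o(1)$ from $\Sigma_j$. At $(y(t_k),\bar v(t_k^+))$ we have $\gamma_j^\sigma<0$, by (R1), or by (R2) and $\gamma_j^++\gamma_j^-<0$. So $y_\eta$ arrives at a time in $(t_k,t_k+o(1)]$, and this arrival satisfies (R3). It then slides or crosses, according to $q_j(k)$.

If $q_j(k)\ne0$, the inequality in (R2) persists on an initial interval independent of $\eta$. On the rest of the first third, $q_j(k)g_j(y)$ has a positive lower bound. There are thus no other arrivals, and $y_\eta$ is in mode $q(k)$ at the end of the first third.

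On the remaining two thirds solve $y_\eta'=F^{q(k)}(y_\eta,v_\eta)$ with $v_\eta=V(y,\bar v;y_\eta,\mu)$, where

$$\mathcal P=\{j:\ q_j(k)\ne0,\ g_j(y(t_{k+1}))=0\},\qquad\sigma_j=q_j(k).$$

For $j\in\mathcal P$, the offset $\sigma_j(g_j(y_\eta)-g_j(y))$ has derivative $\mu_j$. Choose $\mu_j$ constant on the middle third, so that the offset equals $\eta$ at its end, and put $\mu_j=0$ on the last third. Then $\mu\to0$, and Gronwall's inequality gives uniform convergence of $y_\eta$ and $v_\eta$ on the step.

For $q_j(k)\neq0$, the function $q_j(k)g_j(y)$ has a positive lower bound on the middle third, and also on the last third if $j\notin\mathcal P$. For $j\in\mathcal P$ we have $\sigma_jg_j(y_\eta)\ge\eta$ on the last third. For sliding indices, $g_j(y_\eta)=0$ and (R1) persists. Thus, for small $\eta$, $y_\eta$ solves (2.1), has no further event in the step, and satisfies (5.5) at $t_{k+1}$. This completes the induction and shows that $v_\eta$ is regular.

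The arrivals of $y_\eta$ just after $t_k$ correspond exactly to the indices $j\in\mathcal A_k$. Their jump matrices tend to $I-\omega_je_jg_{j,x}$, evaluated at $(y(t_k),\bar v(t_k^+))$. By decoupling, the product of these limits in any order is $S_k$. The coefficients $F^q_x,F^q_u$ converge boundedly almost everywhere. Hence the transition matrices of (3.3) converge, which gives the last two assertions. ∎

We can now collect the results.

**Theorem 5.4.** *Let (H1) and (H2) hold, let $\phi\in C^2$, and let $p=2s-1$. There are $h_0,C>0$, depending only on $s,f,e_j,g_j,\phi,U,x_0,T$, with the following properties. Take any number of control intervals, any $u\in\mathcal U$, and any base mesh with steps at most $h\le h_0$, and apply the procedure of Section 4.*

**(a)** *It makes at most $C$ steps in each base interval, and $\|x^h-x^u\|_\infty\le Ch^p$.*

**(b)** *If (H3) holds, there is a regular control $v$, independent of $\phi$, such that $J$ is Fréchet differentiable at $v$ and*

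$$\|v-u\|_\infty\le Ch^p, \tag{5.6}$$

$$|\Pi_k(\lambda_k-\lambda^v(t_k))|\le Ch^p\qquad(0\le k\le K), \tag{5.7}$$

$$\Big|\Gamma_k-\int_{t_k}^{t_{k+1}}\nabla J(v)\,dt\Big|\le C\theta_kh^p\qquad(0\le k<K). \tag{5.8}$$

*The control $v$ need not be piecewise constant, and its values may leave $U$ by $Ch^p$. For $r=0$ one can take $v=u$.*

**(c)** *Without (H3), there is a piecewise continuous $w:[0,T]\to\mathbb R^r$ with $\|w\|_\infty\le Ch^p$ for which the following holds. If $f$ is replaced by $f+\sum_jw_j(t)e_j$, the functional is Fréchet differentiable at $u$ itself, and its adjoint state and gradient at $u$ satisfy (5.7) and (5.8).*

*Proof.* Part (a) is Lemma 4.2. For (b), combine Lemmas 5.1–5.3 and take $v=v_\eta$ with $\eta$ small. The convergence in Lemma 5.3 holds for the transition matrices, so $\eta$ can be chosen independently of $\phi$. For $r=0$ every set $\mathcal P$ is empty, and so $v=u$.

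For (c), regard $(u,w)$ as the control of the extended system, with control set $U\times\{0\}$. Then $\partial\gamma_j^\sigma/\partial w_i$ equals $\sigma\beta_j$ for $i=j$ and vanishes otherwise. So (H3) holds, and (5.1) can be solved by changing $w$ alone. The proofs used no other property of $V$. At $w=0$ the procedure gives the same $x_k$ and $\lambda_k$ as before, and $\Gamma_k$ is the $u$-component of its gradient. Part (b) now gives (c). ∎

Summing (5.8), the discrete reduced gradient for a control interval $I$ differs from $\int_I\nabla J(v)\,dt$ by at most $C|I|h^{2s-1}$. For ODEs and $s=3$ this gives the known order 5 in place of the orders 4 and 3 of [13]. If $J'$ exists at $u$ and $\|J'(v)-J'(u)\|\le L\|v-u\|_\infty$ for regular $v$ near $u$, part (b) gives, for small $h$, the ordinary error bound $C(1+L)h^{2s-1}$.

At the remaining controls the theorem identifies the possible limits. Let $\mathcal G$ be the *computed density*, equal to $\Gamma_k/\theta_k$ on step $k$. Let $J^\circ(u;d)$ be Clarke's directional derivative of $J$ on $L^\infty$, which is upper semicontinuous in $u$. The generalized gradient $\partial J(u)$ consists of the bounded linear functionals dominated by $J^\circ(u;\cdot)$ ([2], Section 2.1).

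**Corollary 5.5.** *Assume (H1)–(H3). Let $u^*\in L^\infty$ have values in $U$, and let $h_i,\varepsilon_i\to0$. Let $\mathcal G^i$ be a convex combination of densities computed with $h\le h_i$ at controls within $L^\infty$-distance $\varepsilon_i$ of $u^*$. Then the sequence $\mathcal G^i$ is bounded in $L^\infty$, and each of its weak-star limit points $\mathcal G^*$ belongs to $\partial J(u^*)$.*

*Suppose also that $\mathcal U$ is fixed, that $u^i\in\mathcal U$ converge to $u^*$, and that $\int\mathcal G^i\cdot(\tilde u-u^i)\,dt\ge-\varepsilon_i$ for all $\tilde u\in\mathcal U$. Then*

$$\int_0^T\mathcal G^*\cdot(\tilde u-u^*)\,dt\ge0\qquad\text{for all }\tilde u\in\mathcal U.$$

*Proof.* By Lemma 2.1, $J$ is Lipschitz in the $L^1$ norm, so $\|\nabla J(v)\|_\infty\le C$ at regular controls. With (5.8) this bounds the densities.

Fix $d\in L^\infty$, and let $d^h$ be its stepwise average. As $h\to0$, $d^h\to d$ in $L^1$, uniformly over the grids. For each computed density and its control $v$, (5.8) gives

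$$\int\mathcal G\cdot d=\int\nabla J(v)\cdot d^h+O(h^p)=J'(v)d+o(1)\le J^\circ(v;d)+o(1).$$

By (5.6), all these $v$ tend uniformly to $u^*$. Upper semicontinuity yields $\limsup_i\int\mathcal G^i\cdot d\le J^\circ(u^*;d)$, which is the first assertion. The second follows by passing to the limit. ∎

Since (4.5) is linear in $\phi$, the corollary applies equally to the Lagrangian of a problem with terminal constraints, provided that the multipliers converge.

## 6. Sharpness of the estimates

In the examples $T=2$, $U=[-\frac12,\frac12]$, there is one control interval, and the base mesh is uniform with $1/h$ a large integer. One state is a clock, $\tau'=1$, $\tau(0)=0$. Powers of $\tau$ are cut off outside $[-3,3]$ so that (H1) holds. Put

$$\epsilon_s=\sum_ib_ic_i^p-\frac1{p+1}=\int_0^1(1-t)\prod_{i<s}(t-c_i)^2\,dt>0.$$

On any step of length $\theta$, the Radau quadrature of $t^p$ exceeds the integral by $\epsilon_s\theta^{p+1}$.

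**Example 6.1 (the order in (5.8)).** Take $r=0$, $y_1'=u\tau^p$ and $J=y_1(2)$. Then $\nabla J(v)=t^p$ for every $v$, and the left side of (5.8) equals $\epsilon_s\theta_kh^p$.

**Example 6.2 (the order in (5.6)).** Take

$$y_1'=u-\tau^p-\alpha_1,\qquad\alpha_1\in\operatorname{Sgn}y_1,\qquad y_1(0)=-\frac p{p+1},\qquad J=y_1(2).$$

Hypotheses (H1)–(H3) hold. For a control $v$ put $Y^v(t)=y_1(0)+\int_0^t(v+1-\tau^p)\,d\tau$. The state $y_1$ is $Y^v$ reflected at zero, so

$$J(v)=Y^v(2)-\max\{0,\max_tY^v(t)\}.$$

The function $Y^0$ is negative except for a zero at $t=1$.

Let $u=\epsilon_sh^p/2$. Until the first contact,

$$y_1^h(t)=Y^0(t)+ut-\epsilon_s\big(h^pt_k+(t-t_k)^{p+1}\big),\qquad t\in[t_k,t_{k+1}].$$

For small $h$ this is negative on $[0,\frac12]$. It is also negative for $t\ge\frac12$, because then $t_k>t/2$. There is no contact, and the computed reduced gradient equals 2.

Now let $\|v-u\|_\infty<\epsilon_sh^p/2$. Then $v>0$, so the maximum of $Y^v$ is positive and is attained at some $t\ge1$. Adding a small constant $\varepsilon>0$ to $v$ raises $Y^v(2)$ by $2\varepsilon$ and the maximum by at least $\varepsilon$. The derivative of $J$ at $v$ in the direction $d\equiv1$ is therefore at most 1.

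Thus the gradient error is at least 1 at $u$ and at every control closer to $u$ than $\epsilon_sh^p/2$. The control has to be changed, and the order in (5.6) cannot be raised.

**Example 6.3 (part (b) fails without (H3)).** Add to Example 6.2 the states

$$y_2'=u-\tau^p-\alpha_2,\qquad y_3'=\tau^p,\qquad y_2(0)=y_1(0),\qquad y_3(0)=0,$$

with $\alpha_2\in\operatorname{Sgn}g_2$ and $g_2=y_2-3\big(y_3-\tau^{p+1}/(p+1)\big)$. Hypotheses (H1) and (H2) hold, but (H3) does not. Along exact trajectories $g_2=y_2$, so $y_2\equiv y_1$. Hence $J=y_2(2)-y_1(2)$ vanishes for all controls.

Take $u=2\epsilon_sh^p$. By Theorem 5.4(a) and Lemma 2.1, all computed events occur at times $1+o(1)$. Let $\Theta(t)$ be the sum of $\theta^{p+1}$ over the steps up to $t$, including the partial step. At the event times, $\Theta(t)\ge(1-o(1))h^p$. Until its first contact,

$$g_2(x^h(t))=Y^0(t)+ut-4\epsilon_s\Theta(t).$$

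This is negative at such times, so there is no contact with $\Sigma_2$. The computed sensitivity of $y_2(2)$ is therefore 2.

Without a contact with $\Sigma_1$ we would have $y_1^h(1)=\epsilon_sh^p>0$. So $y_1^h$ reaches $\Sigma_1$ before $t=1$, and it slides beyond $t=1$ because $\gamma_1^\pm<0$ on $[0,1]$. Its computed sensitivity vanishes at $t=1$ and then grows at a rate of at most 1. The computed reduced gradient of $J$ is thus at least 1, although $J\equiv0$.

## 7. Conclusions

For systems with decoupled friction-type discontinuities, the Radau IIA procedure of Section 4 has order $2s-1$ at every admissible control, with a bounded number of steps per mesh interval. For the state this is an ordinary error bound. For the adjoint states and reduced gradients it is a mixed bound, in which the control is perturbed under the rank condition (H3), and the system is perturbed otherwise. The examples show that some perturbation is unavoidable and that the orders in (5.6) and (5.8) are optimal. Under (H3), limits of computed gradients are generalized gradients of the continuous problem.

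The analysis does not cover coupled surfaces, surfaces with $\beta_j\le0$ (such as those crossed with increasing normal speed), or inexact event location.
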